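\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Convergence of the Stochastic Subgradient Method to Local Minimizers for Global Placement and Other Piecewise-Affine Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yue, Dai and Yu modeled the global placement of integrated circuits by a nonconvex piecewise-affine objective. Their main theorem states that, for a large boundary penalty, the distance from the stochastic subgradient iterates to the Clarke-stationary set tends to zero. We strengthen this theorem for every piecewise-affine function that is bounded below, with no assumption of coercivity, regularity, genericity or bounded iterates. First, the iterates converge to a single stationary point for all vanishing nonsummable stepsizes, provided the weighted noise series converges. Second, for all Robbins--Monro stepsizes and noise of full support, such as nondegenerate Gaussian noise, the limit is almost surely a local minimizer. It lies in the relative interior of a face on which the objective is constant and away from which it grows linearly. Third, for stepsizes $\alpha_k$ of order $k^{-\gamma}$ and sub-Gaussian noise, the distance to this face and the error in the objective are $O(\alpha_k\log k)$ almost surely. Examples show that this rate is optimal and that bounded noise does not suffice for local minimality.
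\end{abstract}

\section{Introduction}\label{sec:intro}

Global placement assigns positions to the cells of a circuit so that wires are short and cells do not overlap. Yue, Dai and Yu~\cite{YDY} keep the half-perimeter wirelength in its nonsmooth form, add rectified linear penalties, and minimize the resulting piecewise-affine function by a stochastic subgradient method. Their main theorem~\cite[Theorem~4]{YDY} states that $\dist(z_k,S)\to0$ almost surely, where $S$ is the Clarke-stationary set. It requires Robbins--Monro stepsizes and a boundary penalty larger than the subgradients of all other terms. The set $S$ is typically large: a cell can often be shifted at no cost, and $S$ also contains saddle points and local maximizers. It is therefore natural to ask whether the layout settles, whether the final layout is locally optimal, and how fast it is approached.

Earlier work on these questions falls into two groups. The first concerns convergence. Davis, Drusvyatskiy, Kakade and Lee~\cite{DDKL}, following the differential-inclusion method of~\cite{BHS05}, proved that the cluster points of bounded runs are stationary for all locally Lipschitz definable functions, a class that contains the piecewise-affine ones. Lai and Song~\cite{LS} proved that bounded deterministic runs converge when the stepsizes decrease and are of order $1/k$, for functions definable in a polynomially bounded structure. Chzhen and Schechtman~\cite{CS} gave another proof, together with stationarity rates. For convex piecewise-affine functions, Sharifnassab, Tsitsiklis and Golestani~\cite{STG} bounded the deviation of a perturbed trajectory by a multiple of the cumulative perturbation.

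The second group concerns the nature of the limit and goes back to Pemantle~\cite{Pem}. Bounded runs converge to local minimizers for almost every linear perturbation of a definable function that is weakly convex~\cite{BHS24} or subdifferentially regular~\cite{DDJ}. Li~\cite{Li} and Li and Hu~\cite{LH} recently showed that this fails without regularity when the noise is bounded. The closest positive result is~\cite[Theorem~3.1]{LH}: for definable functions, nondegenerate Gaussian noise and power-law stepsizes, a prescribed point whose limiting subdifferential does not contain zero is almost surely not the limit.

These results do not settle the placement problem. Its objective is not regular, and a linear perturbation destroys its plateaus. Its nonminimizing stationary points form continua, so they cannot be excluded one at a time. Moreover, a point on the rim of a plateau, such as the origin for $\min\{0,-x\}$, has zero in its limiting subdifferential without being a local minimizer. Near such a point the drift may vanish, and the total variance of the remaining noise is finite.

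In this paper, we answer the three questions for every piecewise-affine function that is bounded below. Theorem~\ref{thm:conv} proves boundedness and convergence of the whole sequence. It needs no condition on the penalties, and in the deterministic case it allows all vanishing stepsizes. Theorem~\ref{thm:min}, our main result, keeps the stepsize conditions of~\cite{YDY} and adds a nondegeneracy condition on the noise. It shows that almost surely there is a subspace $T$ with
\[
f(z)-f(z_\infty)\asymp\dist(z,z_\infty+T)\qquad\text{for $z$ near the limit $z_\infty$}.
\]
Thus the limit is a local minimizer and is not on the rim of a plateau. Theorem~\ref{thm:rate} gives the optimal almost sure rate for the last iterate.

Several ideas are adapted from elsewhere. The induction over hyperplanes in Theorem~\ref{thm:osc} is modeled on the oscillation inequality for the Skorokhod problem~\cite{BEK,DW}, and bounding displacement by the decrease of the objective is the strategy of~\cite{LS}. The norm in Lemma~\ref{lem:V} is in the spirit of the norms of Dupuis and Ishii~\cite{DI}. Lemma~\ref{lem:chi} uses the usual construction of converse Lyapunov theory~\cite{CLS}. Deducing nonconvergence from a uniform chance of escape follows~\cite{Pem}, and full support is used to reach a favorable region in one step, as in~\cite{LH}.

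Section~\ref{sec:model} recalls the model and describes its local structure. Section~\ref{sec:alg} states the iteration and the assumptions. Section~\ref{sec:conv} contains the convergence analysis, Section~\ref{sec:ex} shows by examples what cannot be improved, and Section~\ref{sec:concl} concludes.

\section{The placement model and piecewise-affine functions}\label{sec:model}

\subsection{The penalty model}

Consider $n$ rectangular cells with widths $w_i$, heights $h_i$ and centers $(x_i,y_i)$ in a region $[0,W_0]\times[0,H_0]$, and a family $\mathcal N$ of nets. Let $z\in\R^{2n}$ collect the centers. The objective of~\cite{YDY} can be written as
\begin{equation}\label{eq:model}
\begin{aligned}
f(z)={}&\sum_{e\in\mathcal N}\Bigl(\max_{i,j\in e}|x_i-x_j|+\max_{i,j\in e}|y_i-y_j|\Bigr)
+\sum_i\gamma_i\bigl(\dist(x_i,I_i)+\dist(y_i,J_i)\bigr)\\
&+\sum_{i<j}\gamma_{ij}\ReLU\Bigl(1-\max\Bigl\{\frac{2|x_i-x_j|}{w_i+w_j},\frac{2|y_i-y_j|}{h_i+h_j}\Bigr\}\Bigr),
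\end{aligned}
\end{equation}
where $I_i=[w_i/2,W_0-w_i/2]$ and $J_i=[h_i/2,H_0-h_i/2]$. For all $\gamma_i,\gamma_{ij}\ge0$, this function is nonnegative and piecewise affine. We use no other property of it.

\subsection{Local structure of piecewise-affine functions}

Norms are Euclidean, and $P_E$ is the orthogonal projection onto a subspace $E$. The \emph{chambers} of a finite family of affine hyperplanes are the connected components of the complement of their union.

\begin{definition}
A continuous function $f:\R^d\to\R$ is \emph{piecewise affine} if it is affine on every chamber of some finite family $\cH$ of hyperplanes. Writing $g_Q$ for its gradient on the chamber $Q$, we set
\[
\partial_\delta f(z)=\conv\{g_Q:\ \dist(z,Q)\le\delta\},\qquad\delta\ge0 .
\]
Then $\partial f=\partial_0f$ is the Clarke subdifferential, and $S=\{z:0\in\partial f(z)\}$ is the stationary set.
\end{definition}

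From now on, $f$ is piecewise affine and $\cH$ is fixed. Let $L\ge1$ bound all $\|g_Q\|$, so that $f$ is $L$-Lipschitz. Since there are finitely many gradients, there is $\beta\in(0,L]$ such that, as in~\cite[Theorem~2]{YDY},
\begin{equation}\label{eq:beta}
0\notin\conv G\quad\Longrightarrow\quad\dist(0,\conv G)\ge\beta\qquad\text{for every set $G$ of gradients $g_Q$}.
\end{equation}

\begin{lemma}\label{lem:tan}
Let $\cA\subset\cH$, let $T$ be the space of vectors parallel to all hyperplanes in $\cA$, and let $\Omega$ be a chamber of $\cH\setminus\cA$. Then $P_Tg_Q$ is the same vector $g$ for all chambers $Q\subset\Omega$ of $\cH$, and
\[
|f(z')-f(z)-\ip{g}{z'-z}|\le L\|P_{T^\perp}(z'-z)\|,\qquad z,z'\in\Omega .
\]
\end{lemma}

\begin{proof}
Two chambers in the convex set $\Omega$ can be joined by a segment that crosses one hyperplane at a time, and these hyperplanes belong to $\cA$. By continuity of $f$, each jump of the gradient is normal to the hyperplane crossed, hence to $T$. For $z,z'$ off the hyperplanes, the inequality follows by integrating along the segment between them. It extends to $\Omega$ by continuity.
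\end{proof}

Two points belong to the same \emph{face} if, for each $H\in\cH$, they both lie on $H$ or both lie strictly on the same side of it. The faces form a finite partition of $\R^d$. Given a face $\Phi$ and $z^\circ\in\Phi$, apply Lemma~\ref{lem:tan} to the family $\cA$ of hyperplanes containing $\Phi$ and to the chamber $\Omega\supset\Phi$ of $\cH\setminus\cA$. Then $\Phi=\Omega\cap(z^\circ+T)$. The chambers of $\cH$ in $\Omega$ are the intersections of $\Omega$ with the chambers of $\cA$, which are cones with apex $z^\circ$ invariant under $T$. Hence
\begin{equation}\label{eq:normal}
f(z)=f(z^\circ)+\ip{g}{z-z^\circ}+h(x),\qquad\partial f(z)=g+\partial h(x),\qquad x=P_{T^\perp}(z-z^\circ),
\end{equation}
for $z\in\Omega$, where $h$ is a positively homogeneous piecewise-affine function on $T^\perp$. Its chambers are cones, its gradients have norm at most $L$, and
\begin{equation}\label{eq:euler}
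\ip{u}{x}=h(x)\qquad\text{for all }u\in\partial h(x).
\end{equation}

\begin{definition}
The face $\Phi$ is \emph{sharp} if $g=0$ and $h(x)>0$ for all $x\in T^\perp\setminus\{0\}$.
\end{definition}

For a sharp face, homogeneity gives $c_\Phi>0$ such that
\begin{equation}\label{eq:sharp}
c_\Phi\dist(z,z^*+T)\le f(z)-f(z^*)\le L\dist(z,z^*+T),\qquad z^*\in\Phi,\ z\in\Omega .
\end{equation}
So all points of $\Phi$ are local minimizers, and by \eqref{eq:euler} they are the only stationary points in $\Omega$.

\section{The stochastic algorithm}\label{sec:alg}

We study the recursion
\begin{equation}\label{eq:sgd}
z_{k+1}=z_k-\alpha_k(v_k+\xi_k),\qquad v_k\in\partial f(z_k).
\end{equation}
The stepsizes $\alpha_k>0$ and the point $z_0$ are deterministic; a random start is handled by conditioning. For a filtration $(\mathcal F_k)$, the vector $v_k$ is $\mathcal F_k$-measurable and $\xi_k$ is $\mathcal F_{k+1}$-measurable. We write $\Ex_k$ and $\Pb_k$ for expectation and probability given $\mathcal F_k$. The following assumptions will be used.
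\begin{enumerate}
\item[(A1)] $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. We put $s_k=(\sum_{j\ge k}\alpha_j^2)^{1/2}$.
\item[(A2)] $\Ex_k\xi_k=0$ and $\Ex_k\|\xi_k\|^p\le\sigma^p$ a.s., for some constants $p\ge2$ and $\sigma$.
\item[(A3)] For every open ball $U\subset\R^d$ there is $\pi_U>0$ such that $\Pb_k(\xi_k\in U)\ge\pi_U$ a.s.\ for all $k$.
\end{enumerate}

\begin{remark}
The convergence analysis of~\cite{YDY} concerns \eqref{eq:sgd} with fixed penalties, where $\xi_k$ is a bounded unbiased mini-batch error plus a Gaussian disturbance of bounded covariance $\Sigma_k$. It assumes (A1), and (A2) holds for every $p$. Condition (A3) holds as soon as $\Sigma_k\succeq\sigma_0^2I$ for some $\sigma_0>0$. The implementation in~\cite{YDY} also uses adaptive penalties, a mean-field term and split updates. These are not part of \eqref{eq:sgd}, and we do not treat them.
\end{remark}

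The effect of discretization and noise is measured by
\[
\omega_{k,m}=L\max_{k\le j<m}\alpha_j+\max_{k\le j\le m}\Bigl\|\sum_{i=k}^{j-1}\alpha_i\xi_i\Bigr\|,\qquad\omega_k=\sup_{m>k}\omega_{k,m}.
\]
For $j\ge k$ we have $\omega_j\le2\omega_k$ and $\|z_{j+1}-z_j\|\le2\omega_k$. Under (A1) and (A2), Minkowski's inequality gives $\Ex_k(\sum_{j\ge k}\alpha_j^2\|\xi_j\|^2)^{p/2}\le\sigma^ps_k^p$. The inequalities of Doob and Burkholder~\cite{HH} then yield a constant $C_p$ with
\begin{equation}\label{eq:moment}
\Ex_k\,\omega_k^p\le C_ps_k^p\qquad\text{for all }k.
\end{equation}

\section{Convergence analysis}\label{sec:conv}

\subsection{Boundedness and convergence of the iterates}

A \emph{$\delta$-path} is a Lipschitz curve $y:[a,b]\to\R^d$ with $y'(t)\in-\partial_\delta f(y(t))$ for almost every $t$. In the next inequality, the error term does not depend on the duration of the path.

\begin{theorem}[Oscillation inequality]\label{thm:osc}
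There are constants $0<c\le1\le C$, depending only on $f$, such that for every $\delta>0$ and every $\delta$-path,
\begin{equation}\label{eq:osc}
c\,\|y(b)-y(a)\|\le f(y(a))-f(y(b))+C\delta .
\end{equation}
Moreover, every solution of \eqref{eq:sgd}, with arbitrary stepsizes and errors $\xi_k$, satisfies
\begin{equation}\label{eq:disc}
c\,\|z_m-z_k\|\le f(z_k)-f(z_m)+C\omega_{k,m},\qquad k<m .
\end{equation}
\end{theorem}

\begin{proof}
Say that a $\delta$-path has type $\cA\subset\cH$ if it stays at distance greater than $\delta$ from every hyperplane of $\cH\setminus\cA$. Every $\delta$-path has type $\cH$. We prove \eqref{eq:osc} for paths of type $\cA$ by induction on $\#\cA$. Let $\psi(z)=\max_{H\in\cA}\dist(z,H)$, with $\psi=0$ if $\cA=\emptyset$. Let $c_0\in(0,1]$ be a lower bound for the norms of the finitely many nonzero vectors $g$ arising in Lemma~\ref{lem:tan}.

(i) Let $y$ have type $\cA$, and put $\Delta=y(b)-y(a)$. The closed $\delta$-neighborhood of the path lies in one chamber $\Omega$ of $\cH\setminus\cA$. By Lemma~\ref{lem:tan}, $P_T\Delta=-(b-a)g$. Hence $\ip{g}{\Delta}\le-c_0\|P_T\Delta\|$, also when $g=0$, and the same lemma gives
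\[
c_0\|\Delta\|\le f(y(a))-f(y(b))+(L+1)\|P_{T^\perp}\Delta\| .
\]
The unit normals $n_H$, $H\in\cA$, span $T^\perp$, and $|\ip{n_H}{\Delta}|\le\psi(y(a))+\psi(y(b))$. Therefore, for a constant $C_\cA$,
\begin{equation}\label{eq:near}
c_0\|\Delta\|\le f(y(a))-f(y(b))+C_\cA\bigl(\psi(y(a))+\psi(y(b))\bigr).
\end{equation}
This settles the case $\cA=\emptyset$.

(ii) Let $\cA\neq\emptyset$, let $c'\le c_0$ and $C'$ be valid constants for all proper subfamilies of $\cA$, and put $\rho=\max\{2,2C'/c'\}$. Suppose that $\psi\ge2\rho\delta$ along the path. Starting at $y(a)$, cut the path each time it reaches distance $\rho\delta$ from the previous cut point. There are finitely many pieces, since the speed is at most $L$. Each piece stays at distance at least $\rho\delta>\delta$ from some $H\in\cA$, so the induction hypothesis applies to it. On each piece except the last, $f$ therefore decreases by at least $c'\rho\delta-C'\delta\ge c'\rho\delta/2$. Summing over all pieces, we obtain
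\begin{equation}\label{eq:far}
\tfrac12c'\|\Delta\|\le f(y(a))-f(y(b))+C'\delta .
\end{equation}

(iii) Otherwise, let $a'$ and $b'$ be the first and last times at which $\psi(y(t))\le2\rho\delta$. Apply \eqref{eq:near} on $[a',b']$, and \eqref{eq:far} on $[a,a']$ and $[b',b]$ when these intervals are nondegenerate. Adding gives \eqref{eq:osc} with constants $c'/2$ and $2C'+4\rho C_\cA$. The induction is complete.

(iv) For \eqref{eq:disc}, let $y$ start at $z_k$ and move with velocity $-v_j$ for time $\alpha_j$, for $j=k,\dots,m-1$. Its vertices are $z_j+\sum_{i=k}^{j-1}\alpha_i\xi_i$. The $j$th segment lies within $\omega_{k,m}$ of $z_j$, so $y$ is an $\omega_{k,m}$-path, and it ends within $\omega_{k,m}$ of $z_m$. Thus \eqref{eq:disc} follows from \eqref{eq:osc} after replacing $C$ by $C+L+1$.
\end{proof}

\begin{theorem}[Convergence to a single point]\label{thm:conv}
Let $f$ be piecewise affine and bounded below, and let $\{z_k\}$ satisfy \eqref{eq:sgd}.
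\begin{enumerate}
\item[(i)] For arbitrary stepsizes and errors, $c\sup_k\|z_k-z_0\|\le f(z_0)-\inf f+C\omega_0$.
\item[(ii)] If $\alpha_k\to0$ and $\sum_k\alpha_k\xi_k$ converges, then $z_k$ converges to a point $z_\infty$. If also $\sum_k\alpha_k=\infty$, then $z_\infty\in S$.
\item[(iii)] Under {\rm(A1)} and {\rm(A2)}, $z_k$ converges almost surely to a point $z_\infty\in S$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This is \eqref{eq:disc} with $k=0$.

(ii) Here $\omega_k\to0$. By \eqref{eq:disc}, $\limsup_mf(z_m)\le f(z_k)+C\omega_k$ for every $k$. Since $f$ is bounded below, $f(z_k)$ has a finite limit. Then \eqref{eq:disc} shows that $\{z_k\}$ is a Cauchy sequence. For large $k$ we have $\partial f(z_j)\subset\partial f(z_\infty)$ for all $j\ge k$, and hence
\[
\frac{z_k-z_m-\sum_{j=k}^{m-1}\alpha_j\xi_j}{\sum_{j=k}^{m-1}\alpha_j}
=\frac{\sum_{j=k}^{m-1}\alpha_jv_j}{\sum_{j=k}^{m-1}\alpha_j}\in\partial f(z_\infty).
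\]
If $\sum_j\alpha_j=\infty$, the left side tends to $0$ as $m\to\infty$.

(iii) The martingale $\sum_{j<k}\alpha_j\xi_j$ is bounded in $L^2$, so (ii) applies almost surely.
\end{proof}

\subsection{A Lyapunov function transversal to a face}

In this subsection, $h$ is a positively homogeneous piecewise-affine function on $\R^q$, $q\ge1$, as in \eqref{eq:normal}, and $\mathcal G$ is its finite set of gradients. We look for a substitute for $\|x\|^2$ that the noise increases and the drift does not decrease. The function $\|x\|^2$ itself fails wherever $h>0$. The first lemma repairs this where $h(x)/\|x\|$ is small, and the second deals with the remaining region.

\begin{lemma}\label{lem:V}
There are $\varepsilon_0>0$, a finite family $\mathcal E$ of subspaces and weights $w_E\in[1,2]$ such that
\[
V(x)=\max_{E\in\mathcal E}w_E\|P_Ex\|^2
\]
satisfies $\|x\|^2\le V(x)\le2\|x\|^2$ and has the following property. If $E$ attains the maximum at $x\ne0$ and $h(x)<\varepsilon_0\|x\|$, then $\ip{u}{P_Ex}\le0$ for all $u\in\partial h(x)$.
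\end{lemma}

\begin{proof}
Let $\mathcal E$ consist of $\R^q$ and all intersections of the spaces $g^\perp$, $g\in\mathcal G$. Let $b\in(0,1]$ be a lower bound for the nonzero numbers $\|P_Eg\|$, $E\in\mathcal E$, $g\in\mathcal G$. Put $\lambda=b/(4L)$, $\tau_0=0$, and $\tau_j=\lambda^{q+1-j}$ for $1\le j\le q$. Give each subspace of codimension $j$ the weight $w_j=(1-\tau_j^2)^{-1}$. The bounds on $V$ follow.

Let $E$, of codimension $j$, attain the maximum at a unit vector $x$. Comparison with $\R^q$ gives $\|P_Ex\|^2\ge1/w_j$, so $j<q$ and $\|x-P_Ex\|\le\tau_j$. Suppose that $g\in\mathcal G$ and $\ip{g}{P_Ex}>0$. Then $E'=E\cap g^\perp$ has codimension $j+1$, and comparison with $E'$ gives
\[
\frac{\ip{g}{P_Ex}^2}{\|P_Eg\|^2}=\|P_Ex\|^2-\|P_{E'}x\|^2
\ge\Bigl(1-\frac{w_j}{w_{j+1}}\Bigr)\frac1{w_j}=\tau_{j+1}^2-\tau_j^2\ge\frac{\tau_{j+1}^2}4 .
\]
Consequently $\ip{g}{x}\ge b\tau_{j+1}/2-L\tau_j\ge b\tau_{j+1}/4\ge\varepsilon_0$, where $\varepsilon_0=b\tau_1/4$. The lemma follows, since $\partial h(x)$ is a convex hull of vectors $g\in\mathcal G$ with $\ip{g}{x}=h(x)$.
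\end{proof}

\begin{lemma}\label{lem:chi}
There are $\varepsilon\in(0,\varepsilon_0]$ and a smooth function $\chi:\R^q\setminus\{0\}\to[0,1]$, positively homogeneous of degree $0$, such that
\begin{enumerate}
\item[(i)] $\chi(x)=0$ if $h(x)\le\varepsilon\|x\|/4$, and $\chi(x)=1$ if $h(x)\ge\varepsilon\|x\|$;
\item[(ii)] $\ip{\nabla\chi(x)}{u}\ge0$ for all $u\in\partial h(x)$;
\item[(iii)] all derivatives of $\chi$ vanish wherever $\chi$ does.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $c,C,\beta$ and the chambers are those of $h$. Put $\Theta=(C+1)/(c\beta)\ge1/L$ and $\rho=1+L\Theta$. Call a polygonal path \emph{admissible} if, on each of its closed segments, the velocity is $-g_Q$ for a chamber $Q$ at distance less than $1$ from every point of the segment. Admissible paths are $1$-paths.

We first claim that $h$ decreases by at least $1$ along any admissible path of duration $\Theta$ that starts at a point $x$ with $h(x)>2L\rho$. Every chamber $Q$ used by the path is within $\rho$ of $x$, so \eqref{eq:euler} gives $\ip{g_Q}{x}\ge h(x)-2L\rho>0$. By \eqref{eq:beta}, the displacement is at least $\beta\Theta$. By \eqref{eq:osc}, the decrease is at least $c\beta\Theta-C=1$.

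Next, define
\[
F_0(x)=\sup\bigl\{h(y(t))+t/\Theta:\ 0\le t\le\Theta,\ y\text{ admissible on }[0,t],\ y(0)=x\bigr\}.
\]
Then $h\le F_0\le h+L^2\Theta+1$. Small translates of an admissible path are admissible, so $F_0$ is lower semicontinuous. Put $h_0=2L\rho+L^2\Theta$. We have
\begin{equation}\label{eq:F0}
F_0(x-sg_Q)+s/\Theta\le F_0(x)\qquad\text{if }h(x)>h_0,\quad\dist(x,Q)<\tfrac12,\quad0<s\le\tfrac1{2L}.
\end{equation}
To see this, put the segment from $x$ to $x-sg_Q$ in front of a competitor for $F_0(x-sg_Q)$. The new path is admissible, and its value is larger by $s/\Theta$. If its duration exceeds $\Theta$, delete its last $\Theta$ units of time. The deleted part starts within $L\Theta$ of $x$, where $h>2L\rho$, so by the claim the deletion does not lower the value. This proves \eqref{eq:F0}.

Let $F$ be the convolution of $F_0$ with a smooth probability density supported in the ball of radius $1/4$. Since $h$ is Lipschitz and $F_0-h$ is bounded, there is $M>0$ with $|F-h|\le M$ and $\|\nabla F\|\le M$. Averaging \eqref{eq:F0} and letting $s\to0$ gives
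\begin{equation}\label{eq:F}
\ip{\nabla F(x)}{u}\ge1/\Theta\qquad\text{if }h(x)>h_0+L,\quad u\in\partial h(x).
\end{equation}

Finally, let $\varepsilon=\min\{\varepsilon_0,1/(M\Theta)\}$ and choose $\lambda$ with $\lambda\varepsilon>\max\{12M,4(h_0+L)\}$. Take a smooth nondecreasing function $\varphi$ that vanishes exactly on $(-\infty,1/3]$ and equals $1$ on $[2/3,\infty)$. Set
\[
\chi(x)=\varphi\Bigl(\frac{F(\lambda e)}{\lambda\varepsilon}\Bigr),\qquad e=\frac{x}{\|x\|}.
\]
Property (iii) is inherited from $\varphi$. The argument of $\varphi$ differs from $h(e)/\varepsilon$ by less than $1/12$. This gives (i), and shows that $\varphi'$ vanishes there unless $\varepsilon/4<h(e)<\varepsilon$. In that range, \eqref{eq:F} applies at $\lambda e$. For $u\in\partial h(x)=\partial h(\lambda e)$, using \eqref{eq:euler}, we get
\[
\ip{\nabla\chi(x)}{u}=\frac{\varphi'}{\varepsilon\|x\|}\ip{\nabla F(\lambda e)}{u-h(e)e}\ge\frac{\varphi'}{\varepsilon\|x\|}\Bigl(\frac1\Theta-M\varepsilon\Bigr)\ge0 .\qedhere
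\]
\end{proof}

Put $\chi(0)=0$ and $A=16L/\varepsilon$, and define
\[
R(x)=\chi(x)\|x\|^2,\qquad W(x)=V(x)-AR(x).
\]
Both functions are positively homogeneous of degree $2$, and
\begin{equation}\label{eq:W}
(1-A\chi(x))\|x\|^2\le W(x)\le2\|x\|^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\xi$ be a centered random vector in $\R^q$ with $\Ex\|\xi\|^p\le\sigma^p$ for some $p>2$, and with $\Pb(\xi\in U)\ge\pi_U>0$ for every open ball $U$. For $x\in\R^q$, $u\in\partial h(x)$ and $\alpha>0$, let $x^+=x-\alpha(u+\xi)$. There are positive constants $C_1,\kappa,K$ and $\pi(N)$, $N>0$, depending only on $h,L,p,\sigma$ and $(\pi_U)$, such that:
\begin{enumerate}
\item[(i)] $\Ex R(x^+)\le R(x)-\frac\varepsilon2\alpha\chi(x)\|x\|+C_1\alpha^2$.
\item[(ii)] If $\|x\|\ge K\alpha$, then $\Ex W(x^+)\ge W(x)+\kappa\alpha^2$.
\item[(iii)] If $\|x\|\ge K\alpha$ and $\chi(x)>0$, then $\Ex\|x^+\|\le\|x\|-\varepsilon\alpha/8$.
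\item[(iv)] If $h(e)\le0$ for some unit vector $e$, and $\|x\|\le N\alpha$, then $\Pb(W(x^+)\ge N\alpha^2)\ge\pi(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta=x^+-x$ and $M_1=L+\sigma$, so that $\Ex\|\Delta\|^p\le(M_1\alpha)^p$. A bounded set is covered by finitely many balls of radius $1/2$. Hence $\Pb(\|\xi-w\|<1)$ has a positive lower bound, depending only on $(\pi_U)$, as $w$ ranges over a given bounded set. Taking $\|w\|=2$, we find $\kappa>0$ such that $\Ex\|P_E\xi\|^2\ge2\kappa$ for every nonzero subspace $E$.

(i) Off the origin, $\nabla^2R$ is continuous and homogeneous of degree $0$. Thus $R$ has a Lipschitz gradient, and the remainder $\mathcal R=R(x^+)-R(x)-\ip{\nabla R(x)}{\Delta}$ is at most $M_2\|\Delta\|^2$ for some $M_2>0$. By Lemma~\ref{lem:chi} and \eqref{eq:euler},
\[
\ip{\nabla R(x)}{u}\ge2\chi(x)h(x)\ge\tfrac\varepsilon2\chi(x)\|x\| .
\]
This gives (i) with $C_1=M_2M_1^2$.

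(ii) Let $E$ attain the maximum in $V(x)$. Then $E\ne\{0\}$, and
\[
\Ex V(x^+)\ge w_E\Ex\|P_Ex^+\|^2\ge V(x)-2\alpha w_E\ip{u}{P_Ex}+2\kappa\alpha^2 .
\]
If $h(x)<\varepsilon\|x\|$, then $\ip{u}{P_Ex}\le0$ by Lemma~\ref{lem:V}. Otherwise $\chi(x)=1$. In both cases,
\[
\Ex V(x^+)\ge V(x)-4L\alpha\chi(x)\|x\|+2\kappa\alpha^2 .
\]
Since $A\varepsilon/4=4L$, it remains to show that, for large $K$,
\begin{equation}\label{eq:R2}
\Ex R(x^+)\le R(x)-\tfrac\varepsilon4\alpha\chi(x)\|x\|+\kappa\alpha^2/A .
\end{equation}
By Lemma~\ref{lem:chi}(iii), $\nabla^2R$ vanishes at every unit vector where $\chi$ does. By compactness and homogeneity, there is $\iota\in(0,1/2)$ such that $\|\nabla^2R(x')\|\le\kappa/(AM_1^2)$ whenever $x\neq0$, $\chi(x)\le\iota$ and $\|x'-x\|\le\iota\|x\|$. If $\chi(x)>\iota$, then \eqref{eq:R2} follows from (i) once $K\ge4C_1/(\varepsilon\iota)$. If $\chi(x)\le\iota$, we split according to whether $\|\Delta\|\le\iota\|x\|$ and obtain
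\[
\Ex\mathcal R\le\frac{\kappa\alpha^2}{2A}+M_2\frac{\Ex\|\Delta\|^p}{(\iota\|x\|)^{p-2}}\le\Bigl(\frac\kappa{2A}+\frac{M_2M_1^p}{(\iota K)^{p-2}}\Bigr)\alpha^2 .
\]
This gives \eqref{eq:R2} for large $K$.

(iii) Here $h(x)>\varepsilon\|x\|/4$, and $\Ex\|x^+\|^2\le\|x\|^2-2\alpha h(x)+M_1^2\alpha^2$ by \eqref{eq:euler}. Hence
\[
\Ex\|x^+\|\le\|x\|+\frac{\Ex\|x^+\|^2-\|x\|^2}{2\|x\|}\le\|x\|-\frac{\varepsilon\alpha}4+\frac{M_1^2\alpha}{2K},
\]
and it suffices to take $K\ge4M_1^2/\varepsilon$.

(iv) Let $t=1+\max\{4L/\varepsilon,\sqrt N\}$. On the unit ball centered at $te$ we have $h\le L\le\varepsilon(t-1)/4$, so $\chi=0$ and $W\ge N$ there. The point $x^+/\alpha$ lies in this ball when $\|\xi-w\|<1$, where $w=x/\alpha-u-te$. Since $\|w\|\le N+L+t$, the probability of this event is bounded below.
\end{proof}

\subsection{Convergence to a local minimizer}

We now prove the main result.

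\begin{theorem}[Convergence to a sharp face]\label{thm:min}
Let $f$ be piecewise affine and bounded below, and let {\rm(A1)--(A3)} hold with $p>2$. Then, almost surely, $z_k$ converges to a point $z_\infty$ of a sharp face. In particular, $z_\infty$ is a local minimizer at which \eqref{eq:sharp} holds. For every $z_0$, the support of the law of $z_\infty$ is exactly the closure of the set of local minimizers.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:conv}, $z_k\to z_\infty\in S$ almost surely. Fix one of the finitely many faces $\Phi$ that are not sharp, and use the notation of \eqref{eq:normal}. If $g\ne0$, then $\Phi\cap S=\emptyset$. We may therefore assume that $g=0$ and that $h(e)\le0$ for some unit vector $e\in T^\perp$. Put
\[
x_k=P_{T^\perp}(z_k-z^\circ),\qquad G_m=\{z_j\in\Omega\text{ for all }j\ge m,\text{ and }x_j\to0\}.
\]
The event $\{z_\infty\in\Phi\}$ is contained in $\bigcup_mG_m$, so we must show that $\Pb(G_m)=0$. On $\{z_k\in\Omega\}$, Lemma~\ref{lem:step} applies conditionally on $\mathcal F_k$ to the step from $x_k$ to $x_{k+1}$, with constants independent of $k$.

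(i) \emph{An envelope of the stepsizes.} Since (A1) allows irregular stepsizes, we first regularize them. Put $\Lambda=2K^2$, $\eta=\kappa/(2\Lambda)$ and
\[
a_k=\sup_{j\ge k}\Bigl(\alpha_j^2-\eta\sum_{i=k}^{j-1}\alpha_i^2\Bigr).
\]
Then $\alpha_k^2\le a_k\le s_k^2$ and $a_k=\max\{\alpha_k^2,\,a_{k+1}-\eta\alpha_k^2\}$. Hence
\begin{equation}\label{eq:env}
a_{k+1}\le a_k+\eta\alpha_k^2,\qquad\text{with equality if }a_k>\alpha_k^2 .
\end{equation}

(ii) \emph{A process with positive drift.} Let $D_1=\max\{\Lambda,(C_1+1)/\eta\}$ and
\[
X_k=\max\{W(x_k)-\Lambda a_k,\,0\},\qquad Z_k=D_1a_k-R(x_k).
\]
We claim that, for a suitable constant $D_2\ge1$, the process $Y_k=Z_k+D_2X_k$ satisfies
\begin{equation}\label{eq:drift}
\Ex_kY_{k+1}\ge Y_k+\alpha_k^2\qquad\text{on }\{z_k\in\Omega\}.
\end{equation}
If $X_k>0$, then $\|x_k\|>K\alpha_k$ by \eqref{eq:W}, and Lemma~\ref{lem:step}(ii) with \eqref{eq:env} gives
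\begin{equation}\label{eq:X}
\Ex_kX_{k+1}\ge\Ex_kW(x_{k+1})-\Lambda a_{k+1}\ge X_k+\kappa\alpha_k^2/2 .
\end{equation}
In particular, $\Ex_kX_{k+1}\ge X_k$ whether or not $X_k>0$. If $a_k>\alpha_k^2$, then Lemma~\ref{lem:step}(i) and \eqref{eq:env} give $\Ex_kZ_{k+1}-Z_k\ge(D_1\eta-C_1)\alpha_k^2\ge\alpha_k^2$, and \eqref{eq:drift} follows. Now let $a_k=\alpha_k^2$, so that
\begin{equation}\label{eq:Z}
\Ex_kZ_{k+1}-Z_k\ge\tfrac\varepsilon2\alpha_k\chi(x_k)\|x_k\|-(D_1+C_1)\alpha_k^2 .
\end{equation}
Put $N=\max\{\Lambda(1+\eta)+1,\ \sqrt{2\Lambda},\ 4A(D_1+C_1+1)/\varepsilon\}$. There are three cases.
\begin{enumerate}
\item[a)] $X_k>0$. Then \eqref{eq:X} holds.
\item[b)] $X_k=0$ and $\|x_k\|\le N\alpha_k$. Since $\Lambda a_{k+1}\le(N-1)\alpha_k^2$, Lemma~\ref{lem:step}(iv) gives $\Ex_kX_{k+1}\ge\pi(N)\alpha_k^2$.
\item[c)] $X_k=0$ and $\|x_k\|>N\alpha_k$. Then $W(x_k)\le\Lambda\alpha_k^2\le\|x_k\|^2/2$, so $\chi(x_k)\ge1/(2A)$ by \eqref{eq:W}. The right side of \eqref{eq:Z} is therefore at least $\alpha_k^2$.
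\end{enumerate}
Thus \eqref{eq:drift} holds once $D_2\min\{\kappa/2,\pi(N)\}\ge D_1+C_1+1$. We also have
\begin{equation}\label{eq:Yup}
Y_k\le2D_2\|x_k\|^2+D_1s_k^2 .
\end{equation}

(iii) \emph{Good indices.} Call $k$ \emph{good} if $z_k\in\Omega$ and either $\chi(x_k)=0$ or $\|x_k\|\le K\alpha_k$. In the first case, $Y_k\ge D_1a_k+V(x_k)-\Lambda a_k$. In the second, $Y_k\ge2K^2\alpha_k^2-\|x_k\|^2$. Hence
\begin{equation}\label{eq:Ylow}
Y_k\ge\|x_k\|^2\qquad\text{if $k$ is good}.
\end{equation}
Fix $l$, and stop the process $\|x_j\|+\frac\varepsilon8\sum_{i=l}^{j-1}\alpha_i$, $j\ge l$, at the first index that is good or has $z_j\notin\Omega$. By Lemma~\ref{lem:step}(iii), the stopped process is a nonnegative supermartingale, so it is almost surely bounded. As $\sum_i\alpha_i=\infty$, the stopping time is almost surely finite. Therefore, almost surely on $G_m$, there are infinitely many good indices.

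(iv) \emph{A uniform chance of escape.} Fix $k\ge m$ and work on the $\mathcal F_k$-measurable event that $k$ is good. Put
\[
r=(\|x_k\|^2+s_k^2)^{1/2},\qquad\zeta=\omega_k/r .
\]
By \eqref{eq:moment}, $\Ex_k\zeta^p\le C_p$. For a constant $\Gamma\ge2+2L/c$, let $\tau$ be the first index $j\ge k$ with $z_j\notin\Omega$ or $\|x_j\|>\Gamma r$. Then $\tau>k$, and $\|x_{j\wedge\tau}\|\le(\Gamma+2\zeta)r$ for $j\ge k$. By \eqref{eq:Yup},
\[
Y_{j\wedge\tau}\le C_2(\Gamma^2+\zeta^2)r^2,\qquad C_2=16D_2+D_1 .
\]
On the event $G'=G_m\cap\{\tau=\infty\}$, \eqref{eq:Yup} also gives $\limsup_jY_j\le0$. On the other hand, \eqref{eq:drift} and \eqref{eq:Ylow} give
\[
\Ex_kY_{j\wedge\tau}\ge\|x_k\|^2+\Pb_k(G')\sum_{i=k}^{j-1}\alpha_i^2 .
\]
Let $j\to\infty$, apply the reverse Fatou lemma, and divide by $r^2$. We obtain $\Pb_k(G')\le C_2\Ex_k[(\Gamma^2+\zeta^2)\mathbf 1_{(G')^c}]$, and therefore
\begin{equation}\label{eq:key}
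\Ex_k\bigl[(\Gamma^2+\zeta^2)\mathbf 1_{(G')^c}\bigr]\ge\frac1{C_2+1}.
\end{equation}

The event $(G')^c$ is the union of $G_m^c$ and $G''=G_m\cap\{\tau<\infty\}$. On $G''$, the iterates travel far and then return, which requires large noise. Indeed, on $G''$ we have $\|z_\tau-z_k\|\ge(\Gamma-1)r$, while $f(z_k)-f(z_j)=h(x_k)-h(x_j)\to h(x_k)\le Lr$. Adding \eqref{eq:disc} on $[k,\tau]$ and on $[\tau,j]$, and letting $j\to\infty$, gives
\[
c(\Gamma-1)\le L+3C\zeta .
\]
Thus $\Gamma\le C_3\zeta$ on $G''$, where $C_3=6C/c$, and
\[
\Ex_k\bigl[(\Gamma^2+\zeta^2)\mathbf 1_{G''}\bigr]\le(C_3^2+1)\,C_p\,(C_3/\Gamma)^{p-2}.
\]
Fix $\Gamma$ so large that the right side is at most $1/(2C_2+2)$. Then \eqref{eq:key} and H\"older's inequality give
\[
\frac1{2C_2+2}\le\bigl(\Gamma^2+C_p^{2/p}\bigr)\,\Pb_k(G_m^c)^{1-2/p}.
\]
So there is a constant $\pi_*>0$ with $\Pb_k(G_m)\le1-\pi_*$ at every good index $k\ge m$. By L\'evy's zero--one law, $\Pb_k(G_m)\to1$ almost surely on $G_m$. In view of (iii), this forces $\Pb(G_m)=0$. The first assertion is proved.

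(v) \emph{The support.} It remains to show that every local minimizer $z^*$ is in the support. Let $\rho>0$ be any radius such that $f\ge f(z^*)$ on the closed $\rho$-ball around $z^*$. Choose $\theta>0$ with $(2+(L+C)/c)\theta\le\rho/2$. By \eqref{eq:moment}, there is $k\ge1$ with $\Pb_k(\omega_k\le\theta)\ge1/2$. By (A3), the law of $z_k$ has full support. So, with positive probability, $\|z_k-z^*\|\le\theta$ and $\omega_k\le\theta$. On this event, if $j\ge k$ and $\|z_j-z^*\|\le\rho/2$, then $\|z_{j+1}-z^*\|\le\rho$, and \eqref{eq:disc} improves this to $\|z_{j+1}-z^*\|\le\theta+(L+C)\theta/c\le\rho/2$. By induction, $\|z_\infty-z^*\|\le\rho/2$.
\end{proof}

\subsection{The rate of convergence}

Theorem~\ref{thm:min} identifies the geometry at the limit. This allows us to separate the fast motion toward the face from the slow motion along it.

\begin{theorem}[Last-iterate rate]\label{thm:rate}
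In the setting of Theorem~\ref{thm:min}, let $\alpha_k=\alpha_0(k+1)^{-\gamma}$ with $1/2<\gamma\le1$, and suppose that $\Ex_ke^{\ip{w}{\xi_k}}\le e^{\sigma^2\|w\|^2/2}$ for all $w$ and $k$. Let $\Phi$ be the face containing $z_\infty$, and let $T$ be its direction space. Then, almost surely,
\begin{gather}
\dist(z_k,\Phi)+|f(z_k)-f(z_\infty)|=O(\alpha_k\log k),\label{eq:rate}\\
z_k-z_\infty=P_T\sum_{j\ge k}\alpha_j\xi_j+O(\alpha_k\log k).\label{eq:expand}
\end{gather}
In particular, $\dist(z_k,S)=O(k^{-\gamma}\log k)$.
\end{theorem}

\begin{proof}
Use \eqref{eq:normal} with $z^\circ=z_\infty$, and put $x_k=P_{T^\perp}(z_k-z_\infty)$ and $f_k=f(z_k)-f(z_\infty)$. By Theorem~\ref{thm:min}, for large $k$ we have $P_Tv_k=0$, $\dist(z_k,\Phi)=\|x_k\|$ and $f_k=h(x_k)\ge c_\Phi\|x_k\|$. Summing \eqref{eq:sgd} gives $P_T(z_k-z_\infty)=P_T\sum_{j\ge k}\alpha_j\xi_j$. It therefore suffices to show that $f_k=O(\alpha_k\log k)$.

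For a constant $D$, put $k'=k+\lceil D\log k\rceil$ and $\theta_k=\sum_{j=k}^{k'-1}\alpha_j\sim D\alpha_k\log k$. Let $\mu=\min\{1,c\beta/(2c+2C)\}$. The exponential maximal inequality, applied to each coordinate, gives
\[
\Pb\Bigl(\max_{k\le j\le k'}\Bigl\|\sum_{i=k}^{j-1}\alpha_i\xi_i\Bigr\|>\frac{\mu\theta_k}2\Bigr)\le2d\exp\Bigl(-\frac{\mu^2\theta_k}{8d\sigma^2\alpha_k}\Bigr).
\]
Fix $D$ so large that these bounds are summable. Then, almost surely, $\omega_{k,k'}\le\mu\theta_k$ for all large $k$, and hence $\|z_j-z_k\|\le2L\theta_k$ for $k\le j\le k'$.

If $f_k\le4L^2\theta_k$, it follows that $f_{k'}\le6L^2\theta_k$. If $f_k>4L^2\theta_k$, then by \eqref{eq:euler} every $v\in\partial f(z_j)$ with $k\le j<k'$ satisfies
\[
\ip{v}{x_k}\ge f_j-2L^2\theta_k\ge f_k-4L^2\theta_k>0 .
\]
In this case \eqref{eq:beta} gives $\|z_{k'}-z_k\|\ge(\beta-\mu)\theta_k$, and \eqref{eq:disc} gives $f_{k'}\le f_k-c\beta\theta_k/2$.

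Put $b_k=7L^2D\alpha_k\log k$. Then $b_k-b_{k'}=o(\theta_k)$, and $6L^2\theta_k\le b_{k'}$ for large $k$. The two cases combine to give
\[
f_{k'}-b_{k'}\le\max\{f_k-b_k-c\beta\theta_k/4,\ 0\}.
\]
Along the sequence $k,k',k'',\dots$, the numbers $\theta$ have infinite sum, so $f_j\le b_j$ at all sufficiently late terms $j$ of this sequence. Between $j$ and $j'$, the objective changes by at most $2L^2\theta_j$. This proves the theorem.
\end{proof}

\begin{remark}
If the $\xi_k$ are independent with law $\mathcal N(0,\sigma^2I)$, the tail sums in \eqref{eq:expand} are distributed as a Brownian motion sampled at the times $\sigma^2s_k^2$. Here $s_k\asymp k^{1/2-\gamma}$ and $s_{k+1}/s_k\to1$. The law of the iterated logarithm, applied to each of the finitely many spaces $T$, gives
\[
\limsup_{k\to\infty}\frac{\|z_k-z_\infty\|}{s_k\sqrt{2\log\log k}}=\sigma\qquad\text{a.s.\ on }\{T\ne\{0\}\}.
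\]
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The stepsizes and the rate}

Let the $\xi_k$ be independent standard Gaussian vectors. For $f(x,y)=|y|$, the first coordinate of $z_k$ is a sum of independent Gaussian variables, which almost surely fails to converge if $\sum_k\alpha_k^2=\infty$. Thus square summability cannot be weakened in Theorems~\ref{thm:conv}(iii) and~\ref{thm:min}. Kong~\cite{Kong} gives a related mini-batch example with bounded iterates.

Next, take $f(x)=|x|$ and the stepsizes of Theorem~\ref{thm:rate}. For small $\nu>0$, the event that $\xi_j<-2$ for all $k\le j<k+\lceil\nu\log k\rceil$ has probability at least $k^{-1/2}$ when $k$ is large. By the second Borel--Cantelli lemma, applied to consecutive disjoint blocks, it occurs infinitely often. On such a block, each step increases the iterate by at least $\alpha_j$. Hence $\limsup_k|z_k|/(\alpha_k\log k)>0$ almost surely, and \eqref{eq:rate} is optimal.

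\subsection{Bounded or vanishing disturbances}

Condition (A3) cannot be replaced by isotropy of the noise. The following example is a piecewise-affine version of the trapping mechanism found in~\cite{Li,LH}. Let
\[
h(x,y)=\min\{|x|+|y|,\ 6|y|-x\},\qquad f=\max\{h,-1\},\qquad\alpha_k=\frac1{k+100}.
\]
The origin is not a local minimizer, since $f(x,0)=-x$ for $0<x<1$. Put
\[
U=\{|y|\le7,\ |x|\le2+|y|/2\},\qquad U'=\{|y|\le6,\ |x|\le3/2+|y|/2\}.
\]
Off the lines $x=0$, $y=0$ and $5y=\pm2x$, a gradient step for $h$ with stepsize $1$ maps $U$ into $U'$. Indeed, where the first branch is active, $|x|$ and $|y|$ become $\bigl||x|-1\bigr|$ and $\bigl||y|-1\bigr|$. Where the second is active, $5|y|<2x\le4+|y|$, so $|y|<1$ and $0<x<5/2$. The new point then has $|x|\le7/2$ and $5\le|y|\le6$.

Now $f=h$ near $\alpha_kU$, and $\alpha_k/\alpha_{k+1}\le1.01$. Hence, if $z_k/\alpha_k\in U$ lies off these lines and $\|\xi_k\|\le1/10$, then $z_{k+1}/\alpha_{k+1}\in U$. Start from such a point $z_0$. For independent noise that is uniform on the disc of radius $1/10$, the iterates almost surely avoid the lines, and $z_k\to0$. For the vanishing disturbance $\xi_k=0.2(k+1)^{-3}\|v_k\|\eta_k$ implemented in~\cite{YDY}, with independent standard Gaussian $\eta_k$, the bound $\|\xi_k\|\le1/10$ holds for all $k$ with positive probability. On that event, again $z_k\to0$ almost surely.

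\section{Conclusion}\label{sec:concl}

For the placement model \eqref{eq:model} with any nonnegative penalties, and for every other piecewise-affine function bounded below, the stochastic subgradient iterates converge to a single stationary point. If the Gaussian disturbance is kept at a fixed positive level, however small, this point is almost surely a local minimizer in the relative interior of a sharp face. With power-law stepsizes, the objective then converges at the optimal rate $\alpha_k\log k$. Our constants depend on the hyperplane arrangement and may be very large, so the results do not bound the running time on large circuits. Estimating these constants in terms of the netlist, and allowing penalties that change during the run, remain open.

\end{document}
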